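# A short proof of the asymptotic optimality of periodic divisible load schedules

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the scheduling of a divisible load on a one-port heterogeneous star, with affine communication costs and linear computation costs. Beaumont, Legrand and Robert proved that an explicit periodic algorithm is asymptotically optimal in this model. We give (i) a short, self-contained proof of their theorem, with the same algorithm and the same error bound, and (ii) a sharper bound when the number of rounds is tuned. The proof lays the capacities of the workers along a line and pushes the work of an arbitrary schedule to the left. It solves no linear program, and it treats workers with and without overlap together.

**Keywords:** divisible load, periodic schedules, asymptotic optimality, rearrangement

## 1 Introduction

A divisible load is a computation that may be cut into independent chunks of any sizes [6]. We consider a master that holds such a load and distributes it, one message at a time, to workers with different speeds, bandwidths and latencies. The goal is to minimize the makespan, the time at which the last computation ends.

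Long messages keep the workers waiting, while short messages multiply the latencies. Beaumont, Legrand and Robert [3, Theorems 3 and 4] showed that repeating a single well-chosen round makes both losses negligible for large loads. Let $T^*$ be the optimal makespan and $g$ the sum of the latencies. Provided that $\sqrt{T^*}\ge 2g$, their algorithm has makespan

$$T\le T^*+2(g+1)\sqrt{T^*},$$

whether or not the workers can compute while receiving. The selected workers and their chunks are given in closed form.

Their proof compares three systems of linear inequalities, and takes the solution of a linear program from another paper [1]. We replace this part by one picture. The capacities of the workers are laid end to end on a tape, fastest links first, and a round is an initial segment of the tape. Averaged over time, any other schedule occupies scattered pieces of the same tape, and pushing these pieces to the left cannot increase their communication cost.

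This gives the whole theorem of [3]. When $g>0$, another choice of the period gives $\sqrt T\le\sqrt{T^*}+\sqrt g$ for loads of every size.

Section 2 fixes the model, and Section 3 discusses earlier work and the origin of the ideas used. Section 4 contains the proofs, which rely on no outside result. Section 5 sums up what has been simplified.

## 2 Models

At time $0$ the master holds a load $W>0$, to be processed by workers $P_1,\dots,P_p$. The rules are those of [3]:

1. The master sends one message at a time, and does not compute.
2. Sending a chunk of size $\alpha>0$ to $P_i$ takes time $g_i+\alpha G_i$, where $g_i,G_i\ge0$.
3. Once the chunk has arrived, computing it takes time $\alpha w_i$, where $w_i>0$. A worker computes one chunk at a time.
4. *With overlap*, a worker may compute while it receives another chunk. With *no overlap*, it may not.

We write $T^*$ for the infimum of the makespans of all schedules, periodic or not, and we set

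$$g=\sum_{i=1}^p g_i,\qquad
c_i=\begin{cases}G_i+w_i&\text{with no overlap,}\\ w_i&\text{with overlap.}\end{cases}$$

Latencies aside, $c_i$ is the time for which one unit of load occupies $P_i$. An algorithm with makespan $T$ is *asymptotically optimal* if $T/T^*\to1$ as $W\to\infty$ on every fixed platform.

## 3 Related results

Two lines of work are relevant: one on the length of the rounds, the other on the choice of the workers.

### 3.1 Multi-round algorithms

Multi-round schedules are studied without latencies by Bharadwaj, Ghose, Mani and Robertazzi [6], and with latencies by Yang and Casanova [11]. Yang et al. [12] prove an NP-hardness result and survey the known algorithms.

The algorithm and the theorem considered here are due to Beaumont, Legrand and Robert [3]; see also the journal version [4] and the survey [2]. We know of no simpler published proof than theirs. In [3], they first write the constraints on a period for an unknown set of participating workers. They tighten these constraints into a linear program, whose optimum is taken from [1]. A third system, without latencies, bounds the optimal throughput, and the resulting formulas are compared. The model with overlap is then sketched separately.

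We keep two ideas from that proof: latencies are ignored in the lower bound, and the period has square-root length. Bertsimas and Gamarnik [5] had earlier rounded a fluid relaxation in a similar way for job shops, also with a square-root error. Cutting a load into equal parts in order to pipeline it, as in Section 4.2, is known as lot streaming [9].

### 3.2 Resource selection

Serving the fastest links first is the bandwidth-centric principle of Beaumont et al. [1]. It is an instance of Dantzig's greedy rule for the continuous knapsack problem [7].

Our pushing step is also classical: among sets of a given length, an initial segment minimizes the integral of a nondecreasing function. This is the idea behind Steffensen's inequality [10] and the bathtub principle [8]. Our contribution is to define and analyze the schedule in these terms, so that the proof never needs a formula for the optimal throughput.

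## 4 Asymptotically optimal multi-round algorithms

### 4.1 With or without overlap

**The algorithm.** Number the workers so that $G_1\le\dots\le G_p$. Starting from $0$, lay intervals $I_1,\dots,I_p$ of lengths $1/c_1,\dots,1/c_p$ end to end, and call their union the *tape*. Within $I_i$, the tape *costs* $G_i$ per unit length.

Let $[0,\rho]$ be the longest initial segment of the tape whose cost is at most $1$, and let $x_i$ be the length of its part in $I_i$. By construction,

$$\sum_i x_i=\rho>0,\qquad c_ix_i\le1\ \text{ for all } i,\qquad \sum_i G_ix_i\le1. \tag{1}$$

Given a period $T_p>g$, put

$$\tau=T_p-g,\qquad L=W/\rho,\qquad k=\lceil L/\tau\rceil .$$

A round starts at each of the times $0,T_p,\dots,(k-1)T_p$. In a round, the master sends chunks of sizes $\tau x_1,\dots,\tau x_p$ back to back to $P_1,\dots,P_p$, skipping the empty ones. Each chunk is computed on arrival. The $k$ rounds carry $k\tau\rho\ge W$ units of load. Any surplus is removed from the last round without changing any starting time, which can create neither a conflict nor a delay.

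**The rounds fit.** By (1), the messages of a round last at most $g+\tau=T_p$, so the master is free when the next round starts.

A chunk occupies $P_i$ for one time interval: its computation, preceded by its reception if there is no overlap. This interval has length at most $g_i+\tau c_ix_i\le T_p$. Successive intervals start $T_p$ apart, so they do not collide, and the schedule is valid.

The last message ends by time $kT_p$, and a computation lasts at most $\tau w_ix_i\le\tau$. Hence the makespan satisfies

$$T\le k(\tau+g)+\tau. \tag{2}$$

**No schedule ends before $L$.** Take any schedule, let $S$ be its makespan, and let $Sy_i$ be the total load that it gives to $P_i$. Neither a worker nor the master is occupied for longer than $S$, so $y_i\le1/c_i$ and $\sum_iG_iy_i\le1$. We can therefore mark a piece of length $y_i$ at the left end of each $I_i$, and the marked pieces cost at most $1$ in total.

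Push the pieces to the left until the gaps close (Figure 1). The cost per unit length is nondecreasing along the tape, so no piece becomes more expensive. The pieces now form an initial segment of length $\sum_iy_i=W/S$ and of cost at most $1$. Thus $W/S\le\rho$ by the definition of $\rho$. Since the schedule was arbitrary,

$$L\le T^*. \tag{3}$$

```
cost per unit length     G1   <=    G2      <=   G3    <=  G4
                     |   I1   |     I2      |    I3    |   I4   |
marked pieces        |#####...|########.....|###.......|##......|
pushed to the left   |########|##########...|..........|........|
segment [0, rho]     |########|#############|##........|........|
```

*Figure 1: After pushing, an arbitrary schedule lies inside the segment used by the algorithm.*

**The period.** Suppose that $T_p\ge2g$, so that $\tau\ge T_p/2$, and that $\sqrt L\le T_p\le\sqrt{T^*}$. Since $k\le L/\tau+1$, inequalities (2) and (3) give

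$$T\;\le\; L+\frac{gL}{\tau}+2T_p\;\le\; L+2g\sqrt L+2T_p\;\le\; T^*+2(g+1)\sqrt{T^*}.$$

The explicit choice $T_p=\sqrt L$ meets these conditions as soon as $W\ge4\rho g^2$. As $W\to\infty$ we have $T^*\ge W/\rho\to\infty$, and therefore $T/T^*\to1$.

**Closed forms.** These can now be read off the tape, on which the whole of $I_i$ costs $G_i/c_i$. Let $q$ be the largest index in $\{0,\dots,p\}$ with $\sum_{i\le q}G_i/c_i\le1$. If $q<p$, maximality gives $G_{q+1}>0$. The segment $[0,\rho]$ covers $I_1,\dots,I_q$ and spends the remaining budget in $I_{q+1}$, if that interval exists. Hence

$$x_i=\begin{cases}
1/c_i& \text{if } i\le q,\\[2pt]
\bigl(1-\sum_{j\le q}G_j/c_j\bigr)/G_{q+1}& \text{if } i=q+1,\\[2pt]
0& \text{if } i>q+1.
\end{cases} \tag{4}$$

The chunks $(T_p-g)x_i$ are exactly those of [3, Section 5], and one sort followed by one scan computes them. We have proved the following.

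**Theorem 1** (Beaumont, Legrand and Robert [3, Theorems 3 and 4]). *Let $g_i,G_i\ge0$ and $w_i>0$ be arbitrary, with or without overlap. For every period such that $T_p\ge 2g$ and $\sqrt{W/\rho}\le T_p\le\sqrt{T^*}$, the periodic algorithm has makespan*

$$T\le T^*+2(g+1)\sqrt{T^*}.$$

*In particular, it is asymptotically optimal with any such choice of period. The selected workers and their chunks are given in closed form by (4). For $T_p=\sqrt{W/\rho}$, the period, the chunks and the number of rounds are computed in $O(p\log p)$ operations on real numbers, independently of $W$.*

The period used in [3] is the upper endpoint $\sqrt{T^*}$, under the same condition $T_p\ge2g$. The lower endpoint requires no knowledge of the optimum.

The proof also allows a start-up time $z_i\ge0$ for each computation on $P_i$, if we set $g=\sum_i(g_i+z_i)$. A chunk then occupies $P_i$ for at most $g_i+z_i+\tau\le T_p$. The last message ends by $kT_p-\sum_jz_j$, and a computation on $P_i$ lasts at most $z_i+\tau$. So (2) still holds, and the proof of (3) is unchanged.

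### 4.2 With a tuned number of rounds

This subsection is not needed for Theorem 1. We may choose the integer $k\ge1$ first and set $\tau=L/k$. All rounds are then identical, and (2) becomes

$$T\le L+kg+L/k .$$

If $g>0$, take $k=\lceil\sqrt{L/g}\,\rceil$. Then $kg\le\sqrt{gL}+g$ and $L/k\le\sqrt{gL}$, so $T\le(\sqrt L+\sqrt g)^2$. Together with (3), this proves a bound that needs no assumption on the size of the load.

**Theorem 2.** *Let $g_i,G_i\ge0$, $w_i>0$ and $W>0$ be arbitrary, with or without overlap. If $g>0$, the periodic algorithm with $k=\lceil\sqrt{W/(\rho g)}\,\rceil$ identical rounds satisfies*

$$\sqrt T\le\sqrt{T^*}+\sqrt g .$$

*If $g=0$, any number $k\ge1$ of identical rounds gives $T\le(1+1/k)\,T^*$.*

With identical rounds, an error of order $\sqrt{T^*}$ cannot always be avoided. Take a single worker with overlap, $g_1=G_1=w_1=1$, and $W=n(n+1)/2$ for an integer $n\ge1$. With $k$ equal chunks, the last one arrives no earlier than $W+k$, so

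$$T\ge W+k+W/k\ge W+2\sqrt W.$$

Now send chunks of sizes $n,n-1,\dots,1$ back to back. The first arrives at time $n+1$, and each of the others arrives just as its predecessor has been computed. Hence $W\le T^*\le W+n+1\le W+\sqrt{2W}+1$, and identical rounds lose at least $(2-\sqrt2)\sqrt W-1$.

## 5 Conclusion

The theorem of Beaumont, Legrand and Robert follows from two observations: the rounds fit in their periods, and pushing work toward faster links does not increase its cost. Compared with the original proof:

- The three systems of inequalities and the imported solution of a linear program are replaced by the pushing argument, which is given in full.
- The analysis uses no set of participating workers, no formula for the throughput, and no distinction between $q<p$ and $q=p$. The closed forms are read off afterwards.
- One argument covers both overlap models.
- The same two inequalities, (2) and (3), give a period that does not depend on the unknown optimum, and a bound valid for every load.

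## References

[1] O. Beaumont, L. Carter, J. Ferrante, A. Legrand, and Y. Robert. Bandwidth-centric allocation of independent tasks on heterogeneous platforms. In *International Parallel and Distributed Processing Symposium (IPDPS)*. IEEE Computer Society Press, 2002.

[2] O. Beaumont, H. Casanova, A. Legrand, Y. Robert, and Y. Yang. Scheduling divisible loads on star and tree networks: results and open problems. *IEEE Transactions on Parallel and Distributed Systems*, 16(3):207–218, 2005.

[3] O. Beaumont, A. Legrand, and Y. Robert. Optimal algorithms for scheduling divisible workloads on heterogeneous systems. Research Report 2002-36, LIP, ENS Lyon, October 2002.

[4] O. Beaumont, A. Legrand, and Y. Robert. Scheduling divisible workloads on heterogeneous platforms. *Parallel Computing*, 29(9):1121–1152, 2003.

[5] D. Bertsimas and D. Gamarnik. Asymptotically optimal algorithms for job shop scheduling and packet routing. *Journal of Algorithms*, 33:296–318, 1999.

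[6] V. Bharadwaj, D. Ghose, V. Mani, and T. G. Robertazzi. *Scheduling Divisible Loads in Parallel and Distributed Systems*. IEEE Computer Society Press, 1996.

[7] G. B. Dantzig. Discrete-variable extremum problems. *Operations Research*, 5(2):266–288, 1957.

[8] E. H. Lieb and M. Loss. *Analysis*, second edition, Theorem 1.14. American Mathematical Society, 2001.

[9] C. N. Potts and K. R. Baker. Flow shop scheduling with lot streaming. *Operations Research Letters*, 8(6):297–303, 1989.

[10] J. F. Steffensen. On certain inequalities between mean values, and their application to actuarial problems. *Skandinavisk Aktuarietidskrift*, 1:82–97, 1918.

[11] Y. Yang and H. Casanova. A multi-round algorithm for scheduling divisible workload applications: analysis and experimental evaluation. Technical Report CS2002-0721, University of California, San Diego, 2002.

[12] Y. Yang, H. Casanova, M. Drozdowski, M. Lawenda, and A. Legrand. On the complexity of multi-round divisible load scheduling. Research Report RR-6096, INRIA, 2007.
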